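# Tight (1/2)-Approximations for Submodular Games with Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the zero-sum game in which a maximizer and a minimizer decide the $n$ elements of a set $S$ in a prescribed order, and the payoff is $f(S)$ for a non-negative submodular function $f$. The game contains both Unconstrained Submodular Maximization and submodular minimization, and computing its value is PSPACE-hard. We show that alternation does not change the approximation threshold $1/2$ of the one-player problem. For any number of rounds, the maximizer has a randomized polynomial time strategy that earns half of the value in expectation against every opponent. For any number of rounds and every fixed $\varepsilon>0$, the value itself can be approximated within $1/2-\varepsilon$ in randomized quasi-polynomial time. For a constant number of rounds, it can be approximated within $1/2$ in deterministic polynomial time. In all three cases, a better constant than $1/2$ requires exponentially many value queries.**

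***Keywords*—Submodular Functions, Approximation Algorithms, Zero-Sum Games**

## I. Introduction

A function $f:2^{\mathcal N}\to\mathbb R^+$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal N$. Such a function can be minimized exactly in polynomial time [12]. It can be maximized within a factor of $1/2$ by the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [3], and this factor is optimal [10]. We ask what remains of these facts when minimization and maximization are interleaved.

In a *Submodular Game*, the ordered ground set $\mathcal N=\{u_1,\dots,u_n\}$ is split into a set $A$ owned by Max and a set $B$ owned by Min. At time $t$ the owner of $u_t$, who has seen all earlier moves, decides whether $u_t$ joins $S$. At the end Min pays $f(S)$ to Max. The minimax value of the game is denoted by $V$. A *round* is a maximal run of consecutive elements with the same owner.

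The case $B=\emptyset$ is Unconstrained Submodular Maximization (USM), and the case $A=\emptyset$ is submodular minimization. The general case models irrevocable decisions made against an adaptive adversary. Computing $V$ is PSPACE-hard already for graph cut functions.¹

Games with two rounds were studied by Mualem, Elenberg, Feldman and Karbasi [18]. They obtain a factor of $1/2-\varepsilon$ when Max moves first. When Min moves first they obtain $1/4-\varepsilon$, assuming only submodularity in each player's elements separately. The obstacle is that partial maximization, unlike partial minimization, destroys submodularity.

On the negative side, Feige, Mirrokni and Vondrák [10] showed that achieving $1/2+\varepsilon$ for USM takes exponentially many value queries, even if only the optimal value is to be estimated. This bound carries over to games.

¹ Take a quantified Not-All-Equal 3SAT formula, whose truth is PSPACE-complete to decide [8]. Create a vertex for each literal, an edge between opposite literals, and a triangle for each clause. Positive literals are played in quantifier order, the existential ones by Max. Max then plays all negative literals. The value equals the number of variables plus twice the number of clauses exactly when the formula is true.

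### A. Our Results

We assume that $f$ is given by a value oracle and takes values in $\{0,\dots,M\}$. Running times suppress factors polynomial in $\log M$. Our first result concerns playing the game.

**Theorem I.1.** *Max has a randomized polynomial time strategy whose expected payoff is at least $V/2$, in every Submodular Game and against every strategy of Min.*

In USM a good solution certifies its own value. A good strategy does not, since evaluating it requires an optimal opponent. Our main result is that the value can nevertheless be approximated to essentially the same factor.

**Theorem I.2.** *For every fixed $\varepsilon>0$ there is a randomized algorithm that, given a Submodular Game with any number of rounds, runs in time $n^{O_\varepsilon(\log n)}$ and with probability at least $2/3$ outputs a number in $[(1/2-\varepsilon)V,\,V]$.*

Thus every constant factor below $1/2$ is achievable with quasi-polynomially many queries, while every constant factor above $1/2$ needs exponentially many. The constant in our exponent has a tower-type dependence on $1/\varepsilon$. We do not know whether polynomial time suffices for Theorem I.2 in general. It does when the number of rounds is bounded.

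**Theorem I.3.** *For every fixed $k$ there is a deterministic polynomial time algorithm that, given a Submodular Game with at most $k$ rounds, outputs a number in $[V/2,\,V]$.*

We also extend the guarantee of [3] for Submodular Welfare with 2 players (see Section IV for the definition).

**Theorem I.4.** *In the Submodular Welfare game with 2 normalized monotone submodular utilities, the allocator has a randomized polynomial time strategy with expected welfare at least $3V/4$.*

### B. Techniques

Double greedy decides the elements once each, in an arbitrary order, so it already has the form of a strategy. To use it as one, we show that the marginals of the intractable value function lie between the marginals of two functions computable by submodular minimization. This gives Theorem I.1.

For Theorem I.2 we build a random sequence of moves for Max that ignores Min altogether. The best response to such a sequence solves a convex problem, and its cost is a lower bound on $V$. We build the sequence by a constant number of batched double greedy steps, in which dual prices of the convex problem replace marginals. Two facts make this work.

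- Prices that are accurate for a random half of a batch are accurate even against an adaptive Max. This lets us compare with $V$ without losing a further factor.
- Each price is close to a function of constantly many random bits. We derive this from the fact that total variation denoising never increases a submodular cost. It keeps Max's sequence stable under noise, so the convex problem can be solved over polynomials of logarithmic degree.

### C. Related Work

Condon et al. [6] proved that various PSPACE-hard games are hard to approximate. Approximation of quantified constraint satisfaction was studied by Hunt, Marathe and Stearns [14] and by Chen and Pál [4].

Several of our tools are borrowed. The randomized rule and the form of the potential come from [3], and our uncrossing arguments follow Topkis [20]. Batched double greedy, with a decreasing slope as the measure of progress, is due to Chen, Feldman and Karbasi [5] and to Ene, Nguyen and Vladu [9]. Lemma III.5 is an online version of the random set analysis in [10]. We also use total variation denoising [19], Friedgut's junta theorem [11] and low degree approximation [15]. Theorem I.3 combines nested cutting planes [1] with the derandomization of Buchbinder and Feldman [2].

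## II. A Randomized (1/2)-Approximate Strategy

Let $\mathcal N_t=\{u_1,\dots,u_t\}$. For $S\subseteq \mathcal N_t$, let $V_t(S)$ be the value of the game after the first $t$ moves have produced $S$. Define also
$$L_t(S)=\min_{T\subseteq B\setminus\mathcal N_t}f(S\cup T),\qquad U_t(S)=\min_{T\subseteq B\setminus\mathcal N_t}f\big(S\cup (A\setminus\mathcal N_t)\cup T\big).$$
These are the values if Max rejects, respectively accepts, all of his remaining elements. Both are computable in polynomial time.

Write $S+u=S\cup\{u\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Let $p(a,b)=a^+/(a^++b^+)$, with $p(a,b)=1$ when the denominator is zero.

> **Algorithm 1: Move**$(t,S)$, for $u_t\in A$
> 1. $a\leftarrow L_t(S+u_t)-L_t(S)$.
> 2. $b\leftarrow U_t(S)-U_t(S+u_t)$.
> 3. Accept $u_t$ with probability $p(a,b)$, and otherwise reject it.

**Lemma II.1.** *If $u\in\mathcal N_t$ and $X\subseteq S\subseteq Y\subseteq\mathcal N_t\setminus\{u\}$, then*
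$$U_t(Y+u)-U_t(Y)\le V_t(S+u)-V_t(S)\le L_t(X+u)-L_t(X).$$

*Proof:* We show by backward induction that for all $S,T\subseteq\mathcal N_t$,
$$V_t(S)+L_t(T)\ge V_t(S\cup T)+L_t(S\cap T).$$
For $t=n$ this is submodularity. Assume it for $t$, and let $S,T\subseteq\mathcal N_{t-1}$.

If $u_t\in B$, let $C,D\subseteq\{u_t\}$ be Min's optimal moves in $V_{t-1}(S)$ and $L_{t-1}(T)$. The sum of these two values is at least $V_t(S\cup T\cup C\cup D)+L_t((S\cap T)\cup(C\cap D))$, which is at least $V_{t-1}(S\cup T)+L_{t-1}(S\cap T)$.

If $u_t\in A$, let $C$ be Max's optimal move in $V_{t-1}(S\cup T)$. Then
$$V_{t-1}(S)+L_{t-1}(T)\ge V_t(S\cup C)+L_t(T)\ge V_{t-1}(S\cup T)+L_{t-1}(S\cap T).$$

Taking $T=X+u$ gives the right inequality of the lemma. The left one is the same statement for $\bar f(S)=f(\mathcal N\setminus S)$. ∎

Define
$$\mathrm{gain}(p,a,b)=pa+(1-p)b,\qquad \mathrm{loss}(p,a,b)=\max\{(1-p)a,\;pb\}.$$
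The next lemma is the inequality behind [3], in a form that tolerates $a+b<0$.

**Lemma II.2.** *For $p=p(a,b)$ we have $\mathrm{gain}\ge 2\,\mathrm{loss}-(a+b)^-$ and $\mathrm{gain}\ge (|a|+|b|)/2-2(a+b)^-$.*

*Proof:* If $a,b>0$, then $\mathrm{gain}=(a^2+b^2)/(a+b)$ and $\mathrm{loss}=ab/(a+b)$. In all other cases $\mathrm{loss}=0$. If exactly one of $a,b$ is positive, it equals the gain, and $|a|+|b|\le 2\,\mathrm{gain}+(a+b)^-$. If neither is positive, then $\mathrm{gain}\ge -(a+b)^-=-(|a|+|b|)$. Both claims follow in each case. ∎

*Proof of Theorem I.1:* Follow $V_t+(L_t+U_t)/2$ along the play. A move of Min decreases none of the three functions.

At a move of Max, $d=V_t(S+u_t)-V_t(S)$ lies in $[-b,a]$ by Lemma II.1, so $a+b\ge0$. The expected decrease of $V_t$ is $(1-p)d$ if $d\ge 0$ and $-pd$ otherwise, so it is at most $\mathrm{loss}(p,a,b)$. The expected increase of $L_t+U_t$ is $\mathrm{gain}(p,a,b)$. By Lemma II.2 the potential does not decrease in expectation. Its final value is $2f(S)$, and therefore
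$$\mathbb E[f(S)]\ge \frac V2+\frac{L_0(\emptyset)+U_0(\emptyset)}4\ge\frac V2.\tag{1}$$
∎

We will also need to know that a little randomness does little harm to Max.

**Lemma II.3.** *Suppose that each element of $A$, when its turn comes, is independently forced into $S$ with probability $\gamma\le1/2$ and forced out with probability $\gamma$. The value of this game is at least $(1-2\gamma)V$.*

*Proof:* Let Max make the $V_t$-optimal move whenever he is free, and follow $(1-2\gamma)V_t+\gamma(L_t+U_t)$. Moves of Min do not decrease it. At an element of $A$, assume by symmetry that $d\ge0$. In expectation $V_t$ drops by $\gamma d$, while $L_t+U_t$ grows by $(1-\gamma)a+\gamma b\ge(1-2\gamma)d$. So the potential does not decrease in expectation, and it ends at $f(S)$. ∎

## III. A (1/2 − ε)-Approximation of the Value

### A. Setting

We first normalize. For $w>0$ let $f_w(S)=\min_T\{f(T)+w|S\triangle T|\}$. This is a partial minimum of a submodular function of $(S,T)$, so it is submodular and computable in polynomial time. Its marginals lie in $[-w,w]$. Since $0\le f_w\le f$ and $\min\{f_w,w\}=\min\{f,w\}$, its game has value at most $V$, with equality when $w\ge V$.

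We try all $w=1,2,4,\dots$ up to $2M$ and return the largest of the resulting estimates and $0$. If $V>0$, some $w$ lies in $[V,2V)$. After dividing by $w$, the following task remains. *Given $f$ with marginals in $[-1,1]$, output a number that is at most $V$, and that is at least $V/2-O(\gamma)$ if $V\le1$.* Here $\gamma=\Theta(\varepsilon)$ is a sufficiently small power of two. The constants hidden in error terms are absolute.

**Seeds.** Let $r=\gamma^{-2}$, $m=\gamma^{-3}/2-r$ and $\eta=\gamma/m$. Every $i\in A$ receives an independent *seed* of $s=4\log_2(1/\gamma)$ uniform bits. The seed encodes one of $\gamma^{-3}$ *labels* and a *coin* in $\{\gamma,2\gamma,\dots,1\}$.

There are $r$ *in-labels* and $r$ *out-labels*, which form stage $0$. The other $2m$ labels are paired to form stages $1,\dots,m$. Let $\Delta_t$ be the random set of elements of stage $t$. For $t\ge1$ each element belongs to it with probability $q=2\gamma^3$. The *$t$-view* of an element is its seed if its stage is at most $t$, and a blank otherwise.

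A random set or vector is *adapted* if its coordinate $u_j$ is determined by the seeds of $A\cap\mathcal N_j$. An adapted subset of $A$ is *$K$-local* if each coordinate is determined by at most $K$ seeds, its own included. Local sets are stored as tables. For adapted $Z\subseteq A$ define
$$G(Z)=\min\{\mathbb E f(Z\cup T):\ T\subseteq B\text{ adapted}\}.$$
We use three immediate properties.

- $0\le G(Z)\le V$, since Min may follow her optimal strategy.
- $G$ is submodular on adapted sets, by taking the union and intersection of optimal responses.
- Additional independent randomness does not help Min, since she can fix its best outcome.

The next lemma is proved in Appendix B. We write $\pi(Z)=\sum_{i\in Z}\pi_i$. All sampling steps are run with failure probability small enough for a union bound, and we assume from now on that they succeed.

**Lemma III.1.** *Let $X\subseteq X'$ be $K$-local, for a constant $K$. In time $n^{O_{K,\gamma}(\log n)}$ one can find a number $c$ and polynomials $(\pi_i)_{i\in A}$ of degree $O_{K,\gamma}(\log n)$ in the seed bits such that $G(Z)\ge c+\mathbb E\pi(Z)$ for every adapted $Z\subseteq A$. If $V\le1$, this inequality is tight up to $\eta$ for both $X$ and $X'$.*

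### B. The Algorithm

The algorithm maintains local sets $X_t\subseteq Y_t\subseteq A$. They are determined by the $t$-views, and they differ exactly on the elements of stages after $t$.

Fix a stage $t\ge 1$, and write $X=X_{t-1}$, $Y=Y_{t-1}$ and $\Delta=\Delta_t$. The *coarse view* of an element is its $(t-1)$-view together with its membership in $\Delta$. Apply Lemma III.1 to $X$ and $X\cup\Delta$. Define the *price* $a_i$ as the expectation of $\pi_i$ given that $i\in\Delta$ and given the coarse views of the elements before $i$. If $V\le1$, then for all adapted $W\subseteq\Delta$ and $T\subseteq B$,
$$\mathbb Ef(X\cup W\cup T)\ge G(X)+\mathbb E\,a(W)-\eta,\tag{2}$$
$$\mathbb E\,a(\Delta)\ge G(X\cup\Delta)-G(X)-\eta.\tag{3}$$
Indeed, if $W$ depends only on coarse views, then $\mathbb E\,a(W)=\mathbb E\pi(W)$, and both claims follow from the lemma. In general, generate each seed from its coarse view and independent randomness, and condition on that randomness. For the same reason, (2) allows $W$ and $T$ to use additional independent randomness.

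Doing the same for $\bar f$ and $A\setminus Y$ gives prices $b_i$. They satisfy the mirror images of (2) and (3), with $Y\setminus W$ in place of $X\cup W$. Every statement below about $a$ has such a mirror image.

> **Algorithm 2: EstimateValue**$(f)$
> 1. Let $X_0$ be the elements with an in-label, and $Y_0$ the elements of $A$ without an out-label.
> 2. **For** $t=1$ to $m$:
>    - Compute the prices $a_i$ and $b_i$.
>    - For every $i$, let $\bar a_i=\mathbb E[a_i\mid\text{seeds of }J]$, where $J$ minimizes $\mathbb E|a_i-\bar a_i|$, up to $\eta/n$, among sets of at most $K'_t$ elements before $i$. Define $\bar b_i$ likewise.
>    - **Branch** on three rules: (i) $p_i=p(\bar a_i,\bar b_i)$, rounded down to a multiple of $\gamma$; (ii) all $p_i=1$; (iii) all $p_i=0$.
>    - Let $\Delta^1$ be the elements $i\in\Delta_t$ whose coin is at most $p_i$, and let $\Delta^0=\Delta_t\setminus\Delta^1$.
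>    - $X_t\leftarrow X_{t-1}\cup\Delta^1$ and $Y_t\leftarrow Y_{t-1}\setminus\Delta^0$.
> 3. In each of the $3^m$ branches, apply Lemma III.1 with $X=X'=X_m$.
> 4. **Return** the largest value of $c+\mathbb E\pi(X_m)$.

If $X_{t-1}$ and $Y_{t-1}$ are $K$-local, then $K'_t$ is the constant of Lemma A.2 for $\lambda=\eta/(3sK)$. The new sets are then $(K+2K'_t)$-local, so all localities are bounded in terms of $\gamma$.

Conditional expectations of a monomial factor over the seeds. Hence the prices can be evaluated in time $n^{O_\gamma(\log n)}$, and their magnitude obeys the same bound. The sets $J$ are found by enumeration and sampling. The total running time is $n^{O_\gamma(\log n)}$. The output is at most $G(X_m)\le V$ for some branch. For the rest of the analysis we assume $V\le1$.

### C. Analysis

Let $\widetilde V_t$ be the value of the game in which the $t$-view of each element of $A$ is revealed when its turn comes, and Max's set must lie between $X_t$ and $Y_t$. Then $\widetilde V_m=G(X_m)$, and $\widetilde V_0\ge(1-2\gamma)V$ by Lemma II.3.

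In stage $t$, let $H$ be the set of elements that carry the first of its two labels. Define
$$\kappa_t=G(X\cup H)-\frac{G(X)+G(X\cup\Delta)}2,\qquad \kappa'_t=G(Y\setminus H)-\frac{G(Y)+G(Y\setminus\Delta)}2 .$$
Both are non-negative, by submodularity and the symmetry between the two labels. Let $e_t=4(\kappa_t+\kappa'_t+\eta)$. For random variables $(h_i)_{i\in A}$ write $\langle h\rangle=q\sum_i\mathbb Eh_i$. The analysis rests on three lemmas.

**Lemma III.2.** *Under each of the three rules, $\widetilde V_{t-1}-\widetilde V_t\le\langle\mathrm{loss}(p,a,b)\rangle+e_t$.*

**Lemma III.3.** $\big\langle\,|a-\bar a|+|b-\bar b|+(a+b)^-\big\rangle=O(e_t)$.

**Lemma III.4.** *Choose a random branch by following, independently in each stage, rules (i), (ii) and (iii) with probabilities $1-2\gamma$, $\gamma$ and $\gamma$. Then $\sum_t\mathbb E\,e_t\le8\gamma$.*

We first deduce the theorem from them.

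*Proof of Theorem I.2:* Consider the random branch of Lemma III.4. Let $I_t$ be the increase of $G(X_t)+G(Y_t)$ in stage $t$. By (2) and its mirror image, $I_t\ge\langle\mathrm{gain}(p,a,b)\rangle-2\eta$.

Apply Lemma II.2 to $(\bar a_i,\bar b_i)$. By Lemma III.3, passing to the true prices costs $O(e_t)$ in total. The rounding of $p_i$, together with rules (ii) and (iii), changes the expected gain and loss by $O(\gamma w_t)$, where $w_t=\langle|a|+|b|\rangle$. Using Lemma III.2 and averaging over the rule of stage $t$, we get
$$\mathbb E\,I_t\ge w_t/2-O(\gamma w_t+e_t),\qquad \mathbb E\big[\widetilde V_t-\widetilde V_{t-1}+I_t/2\big]\ge-O(\gamma w_t+e_t).$$
Since $\sum_tI_t\le2$, the first inequality and Lemma III.4 give $\sum_t\mathbb E\,w_t=O(1)$ for small $\gamma$. Summing the second inequality, and using $X_m=Y_m$, gives
$$2\,\mathbb E\,G(X_m)\ge\widetilde V_0-O(\gamma)\ge V-O(\gamma).$$
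Some branch therefore has $G(X_m)\ge V/2-O(\gamma)$, and its estimate is within $\eta$ of $G(X_m)$. ∎

The next lemma complements (2) by an upper bound that holds even against an adaptive opponent.

**Lemma III.5.** *Min has a randomized online rule with the following property. Let $W\subseteq\Delta$ be chosen online, where membership of $i$ may depend on the seeds up to $i$, on the bits that the rule drew before $i$, and on other independent randomness. Then her response $T$ satisfies*
$$\mathbb Ef(X\cup W\cup T)\le G(X)+\mathbb E\,a(W)+4\kappa_t+2\eta.$$

*Proof:* Given the coarse views, $H$ is a uniform subset of $\Delta$. Fix an optimal online response to $X\cup H$ that depends only on the coarse views and on $H$.

Min draws a uniform $R\subseteq\Delta$, using one fresh bit for each element. She considers the four sets
$$R,\qquad R\triangle W,\qquad\Delta\setminus R,\qquad(\Delta\setminus R)\triangle W.$$
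Membership of $i$ in $W$ is settled before the bit of $i$ is drawn. Hence, given all seeds, each of the four sets is uniform in $\Delta$. Min runs the fixed response on each of them in place of $H$. This yields sets $Z_1,\dots,Z_4\subseteq\mathcal N$, each of expected value $G(X\cup H)$.

Four applications of submodularity show that $\sum_kf(Z_k)$ is at least the sum of $f$ over
$$(Z_1\cup Z_2)\cap(Z_3\cup Z_4),\qquad (Z_1\cap Z_2)\cup(Z_3\cap Z_4),\qquad\bigcup_kZ_k,\qquad\bigcap_kZ_k.$$
These sets meet $A$ in $X\cup W$, $X\cup(\Delta\setminus W)$, $X\cup\Delta$ and $X$, respectively, and all four are determined online. Min plays the first.

By (2) and (3), the second has expected value at least $G(X\cup\Delta)-\mathbb E\,a(W)-2\eta$. The last two have expected values at least $G(X\cup\Delta)$ and $G(X)$. The claim follows from $4G(X\cup H)=2G(X)+2G(X\cup\Delta)+4\kappa_t$. ∎

*Proof of Lemma III.2:* Let Max follow an optimal deterministic strategy in the game defining $\widetilde V_{t-1}$, and let $O$ be his set. Min privately samples the parts of the seeds that this game does not reveal. Put
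$$O'=(O\cup\Delta^1)\setminus\Delta^0,\qquad W=O\cap\Delta^0,\qquad W'=\Delta^1\setminus O.$$
Min runs three simulations.

- She answers $O'$ by her optimal strategy for $\widetilde V_t$. This gives a set $Z\subseteq \mathcal N$ with $\mathbb Ef(Z)\le\widetilde V_t$.
- She answers $X\cup W$ by Lemma III.5, which gives a set $Z_X\subseteq\mathcal N$.
- She answers $Y\setminus W'$ by the mirror image of that lemma, which gives a set $Z_Y\subseteq\mathcal N$.

The set $(Z\cup Z_X)\cap Z_Y$ meets $A$ in $O$, so Min can play it in the real game. By submodularity its value is at most
$$f(Z)+\big[f(Z_X)-f(Z\cap Z_X)\big]+\big[f(Z_Y)-f(Z\cup Z_X\cup Z_Y)\big].$$
The two subtracted sets meet $A$ in $X$ and $Y$, so their expected values are at least $G(X)$ and $G(Y)$. Hence
$$\widetilde V_{t-1}\le\widetilde V_t+\mathbb E\,a(W)+\mathbb E\,b(W')+e_t.$$
The history before $i$ determines $a_i$, $b_i$, $p_i$ and the move Max makes if $i$ is free, and it is independent of the seed of $i$. Given this history, $i$ contributes either $q(1-p_i)a_i$ or $qp_ib_i$ to the two price terms. ∎

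The next proof uses the Lovász extension $\hat f$ [16]. It is convex on $\mathbb R^{\mathcal N}$, and on $[0,1]^{\mathcal N}$ it equals $\int_0^1f(\{u:z_u>\theta\})\,d\theta$.

Let $X\subseteq X'$ be adapted. Suppose that an adapted $z\in[0,1]^{\mathcal N}$ is always within $\rho\le 1/4$ of $(\mathbf 1_X+\mathbf 1_{X'})/2$ on every coordinate of $A$. Its level sets meet $A$ in $X'$ for $\theta\in(\rho,\frac12-\rho)$, and in $X$ for $\theta\in(\frac12+\rho,1-\rho)$. Since $f\ge0$ and $G\le 1$,
$$\mathbb E\hat f(z)\ge\frac{G(X)+G(X')}2-4\rho.\tag{4}$$

For a function $h$ of the seed bits, let $h^{\oplus k}$ be $h$ with input bit $k$ flipped. Define
$$\mathrm{TV}(h)=\sum_k\mathbb E|h-h^{\oplus k}|,\qquad \Pi h=\arg\min_g\Big\{\tfrac12\mathbb E(g-h)^2+\lambda\,\mathrm{TV}(g)\Big\}.$$
Let $\mathcal B$ be the set of sums $\sum_k\phi_k$ with $\phi_k^{\oplus k}=-\phi_k$ and $|\phi_k|\le2$. Then $\mathrm{TV}(h)=\max_{\phi\in\mathcal B}\mathbb E[\phi h]$. By first order optimality, $\Pi(h+\lambda\phi)=h$ for every maximizer $\phi$.

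*Proof of Lemma III.3:* Let $W=\{i\in\Delta:a_i+b_i<0\}$. Submodularity gives $G(X\cup W)+G(Y\setminus W)\ge G(X)+G(Y)$. Lemma III.5 and its mirror image then give $\langle(a+b)^-\rangle\le e_t$.

By symmetry it remains to bound $\langle|a-\bar a|\rangle$. Let $X$ be $K$-local and $\lambda=\eta/(3sK)$. Work with functions of the seed bits before $i$. By linear programming duality, there is such a function $\psi_i\in\lambda\mathcal B$ with $|\psi_i|\le1$ and
$$\mathbb E[a_i\psi_i]=\min_h\big\{\mathbb E|a_i-h|+\lambda\,\mathrm{TV}(h)\big\}.$$
By Lemma A.2, some function of $K'_t$ of these bits is within $\mathbb E[a_i\psi_i]$ of $a_i$ in $L^1$. The conditional expectation of $a_i$ on the corresponding seeds is at most twice as far from $a_i$. So it suffices to prove $\langle a\psi\rangle=O(e_t)$.

For $i\in A$ put
$$z_i=\mathbf 1[i\in X]+\mathbf 1[i\in\Delta]\cdot\frac{1-\psi_i}2,\qquad h_i=\mathbf 1[i\in X]+\frac{\mathbf 1[i\in\Delta]}2.$$
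Each level set of $z$ has the form $X\cup W_\theta$ with $W_\theta\subseteq\Delta$ adapted. Extend $z$ to $B$ by averaging, over $\theta\in(0,1)$, the optimal responses to these level sets. Convexity and Lemma III.5 give
$$\mathbb E\hat f(z)\le\int_0^1G(X\cup W_\theta)\,d\theta\le G(X)+\frac{\langle a\rangle-\langle a\psi\rangle}2+e_t.\tag{5}$$

We claim that $\|\Pi z_i-h_i\|_\infty\le\eta$ for $i\in A$. The function $h_i$ depends on a set $I$ of at most $sK$ bits. Write $\psi_i=\lambda\sum_k\phi_k$, where $k$ ranges over bits before $i$, and let
$$\phi=-\frac{\mathbf 1[i\in\Delta]}2\sum_{k\notin I}\phi_k+\sum_{k\in I}2\,\mathrm{sign}(h_i-h_i^{\oplus k}).$$
Then $\phi\in\mathcal B$ and $\mathbb E[\phi h_i]=\mathrm{TV}(h_i)$, so $\Pi(h_i+\lambda\phi)=h_i$. Moreover, $\|h_i+\lambda\phi-z_i\|_\infty\le3\lambda|I|\le\eta$. The claim follows because $\Pi$ does not increase sup-norm distances (Lemma A.1).

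Now apply $\Pi$ to every coordinate of $z$. Lemma A.1, then (4), and then (2) with $W=\Delta$ give
$$\mathbb E\hat f(z)\ge\mathbb E\hat f(\Pi z)\ge\frac{G(X)+G(X\cup\Delta)}2-4\eta\ge G(X)+\frac{\langle a\rangle}2-5\eta.$$
Comparing with (5) yields $\langle a\psi\rangle\le2e_t+10\eta$. ∎

*Proof of Lemma III.4:* Let $\alpha_t=G(X\cup H)-G(X)$, $\beta_t=G(Y\setminus H)-G(Y)$ and $\sigma_t=\alpha_t+\beta_t$. The sets $X$ and $Y$ do not distinguish between labels of stages $t,\dots,m$. So $H$ may be replaced here by the class of any such label. Submodularity then gives $\alpha_{t+1}\le\alpha_t$ and $\beta_{t+1}\le\beta_t$ for $t<m$.

Under rule (ii), with $H'$ a label class of stage $t+1$, we get more:
$$\alpha_{t+1}=G(X\cup\Delta\cup H')-G(X\cup\Delta)\le G(X\cup H\cup H')-G(X\cup H)=\alpha_t-2\kappa_t.$$
Likewise, $\beta_{t+1}\le\beta_t-2\kappa'_t$ under rule (iii). In the last stage $Y=X\cup\Delta$, so $\sigma_m=2\kappa_m=2\kappa'_m$. Setting $\sigma_{m+1}=0$, we have for every $t$
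$$\mathbb E[\sigma_t-\sigma_{t+1}]\ge2\gamma\,\mathbb E[\kappa_t+\kappa'_t].$$

The set $X_0$ is a union of $r$ label classes. By symmetry and submodularity, adding them one at a time raises $G$ by at least $\alpha_1$ each time. Thus $\alpha_1\le1/r$, and similarly $\beta_1\le1/r$. It follows that $\sum_t\mathbb E[\kappa_t+\kappa'_t]\le1/(\gamma r)=\gamma$. Finally, $m\eta=\gamma$. ∎

## IV. Submodular Welfare with 2 Players and an Adversary

In this game two players have normalized monotone submodular utilities $f_1,f_2$ over the items $\mathcal N$. The items are assigned in order. Those in $A$ are assigned by an allocator, who maximizes the welfare, and those in $B$ by an adversary, who minimizes it. This is the Submodular Game with payoff $f(S)=f_1(S)+f_2(\mathcal N\setminus S)$. Already for $B=\emptyset$, beating $3/4$ by a constant requires exponentially many value queries [17]. The following proof extends an argument of Vondrák reported in [3].

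*Proof of Theorem I.4:* Let $T\subseteq B$ attain $L_0(\emptyset)=f_1(T)+f_2(\mathcal N\setminus T)$. By playing $T$ regardless of the allocator's moves, the adversary keeps the welfare at most
$$f_1(A\cup T)+f_2(\mathcal N\setminus T)\le f_1(A)+L_0(\emptyset)\le U_0(\emptyset)+L_0(\emptyset).$$
Hence $L_0(\emptyset)+U_0(\emptyset)\ge V$, and by (1) Algorithm 1 earns at least $3V/4$ in expectation. ∎

## Appendix

### A. Two Facts about Total Variation

**Lemma A.1.** *The map $\Pi$ does not increase sup-norm distances. If $z$ is an adapted vector in $[0,1]^{\mathcal N}$, then so is $\Pi z$ (applied to each coordinate), and $\mathbb E\hat f(\Pi z)\le\mathbb E\hat f(z)$.*

*Proof:* Let $\Phi$ be the Lovász extension of any submodular function. The map $v\mapsto\arg\min_w\{\Phi(w)+\frac12\|w-v\|^2\}$ preserves order. Indeed, if $v\le v'$ have minimizers $w,w'$, then $w\wedge w'$ and $w\vee w'$ have no larger total objective, and uniqueness gives $w\le w'$.

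The functional $\mathrm{TV}$ is the Lovász extension of a cut function, so $\Pi$ preserves order. It also fixes $0$ and commutes with adding constants. Hence it preserves the range $[0,1]$ and does not increase sup-norm distances. By uniqueness, it preserves invariance under flipping a bit, and thus adaptedness.

For $\delta>0$ let $Jv=\arg\min_w\{\delta\hat f(w)+\frac12\|w-v\|^2\}$ on $\mathbb R^{\mathcal N}$. The vector $(v-Jv)/\delta$ is a subgradient of $\hat f$ at $Jv$, so its coordinates sum to $f(\mathcal N)-f(\emptyset)$. As in [7], order preservation now gives
$$\sum_u(Jv-Jv')_u^+\le\sum_u\big(J(v\vee v')-Jv'\big)_u=\sum_u(v-v')_u^+.$$
So $J$ does not increase $\ell_1$ distances.

Let $y=\Pi z$, and apply $J$ at each outcome of the seeds to get $w=Jy$. Then $\sum_u\mathrm{TV}(w_u)\le\sum_u\mathrm{TV}(y_u)$. Since $z_u-y_u$ is a subgradient of $\lambda\,\mathrm{TV}$ at $y_u$, we obtain $\mathbb E[(z-y)\cdot(w-y)]\le0$. Therefore
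$$\mathbb E\hat f(z)\ge\mathbb E\hat f(w)+\frac{\mathbb E[(y-w)\cdot(z-y)]+\mathbb E\|y-w\|^2}{\delta}\ge\mathbb E\hat f(w).$$
As $\delta\to0$ we have $w\to y$, which proves the claim. ∎

**Lemma A.2.** *For every $\lambda\in(0,1)$ there is a $K'$ such that every real function $h$ of finitely many uniform bits is within $\lambda\,\mathrm{TV}(h)$, in $L^1$, of a function of at most $K'$ of these bits.*

*Proof:* We use two known facts about a Boolean function $g$ of mean $\mu$. First, $\mathrm{TV}(g)\ge2\mu\log_2(1/\mu)$ [13]. Second, for every $\delta>0$, $g$ is $\delta$-close to a function of $2^{O(\mathrm{TV}(g)/\delta)}$ bits [11].

Assume that $h$ is not constant, and normalize it to have median $0$ and $\mathrm{TV}(h)=\int\mathrm{TV}(\mathbf 1[h>\theta])\,d\theta=1$. The first fact gives $\mathbb E|h|\le1/2$, so $\Pr[|h|>C]\le1/(2C)$. Applied again to the levels beyond $\pm C$, it shows that clipping $h$ to $[-C,C]$ costs at most $1/(2\log_2 2C)$ in $L^1$. Choose $C$, a multiple of $\lambda/3$, for which this is at most $\lambda/3$.

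Split $[-C,C]$ into intervals of length $\lambda/3$. Each contains a threshold $\theta_k$ with $\mathrm{TV}(\mathbf 1[h>\theta_k])\le3/\lambda$. The clipped function is within $\lambda/3$ of $-C+\frac\lambda3\sum_k\mathbf 1[h>\theta_k]$. Applying the second fact to each indicator with $\delta=\lambda/(6C)$ costs another $\lambda/3$. ∎

### B. Proof of Lemma III.1

Let $\xi=\eta/14$ and $\nu=\xi/(2sK)$. Let $\mathsf T$ be the averaging operator that resamples each seed bit with probability $\nu$. It multiplies Fourier characters of degree $j$ by $(1-\nu)^j$. Let $\mathsf P$ be $\mathsf T$ followed by truncation to degree $d=\lceil\nu^{-1}\ln(n/\xi)\rceil$. For every $[0,1]$-valued $h$, we have $\mathbb E|\mathsf Ph-\mathsf Th|\le(1-\nu)^d\le\xi/n$.

For $v\in\mathbb R^{\mathcal N}$ define
$$F(v)=\max\big\{g_0+g\cdot v:\ \|g\|_\infty\le1,\ \ g_0+g(S)\le f(S)\text{ for all }S\subseteq\mathcal N\big\}.$$
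The function $F$ is convex and $1$-Lipschitz in $\ell_1$. It equals $\hat f$ on $[0,1]^{\mathcal N}$, because the marginals of $f$ lie in $[-1,1]$. Clipping $v$ to the cube does not increase $F$. To see this, take an optimal $(g_0,g)$ for the clipped vector. Set $g_u=-1$ where $v_u<0$. Where $v_u>1$, raise $g_u$ to $1$ and lower $g_0$ by the same amount.

Let $\mathcal P$ be the set of adapted vectors of polynomials of degree at most $d$ with Fourier coefficients in $[-1,1]$. It has $D=n^{O_{K,\gamma}(\log n)}$ parameters. Sample $\mathrm{poly}(D)$ outcomes of the seeds, and let $\widehat{\mathbb E}$ denote the sample average. By Hoeffding's inequality and a net, with high probability $|\widehat{\mathbb E}F(z)-\mathbb EF(z)|\le\xi$ for all $z\in\mathcal P$.

For adapted $v\in[0,1]^A$ let
$$\Gamma(v)=\min_y\widehat{\mathbb E}\,F(\mathsf Pv,y),$$
where $y$ ranges over the $B$-parts of vectors in $\mathcal P$.

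Let $Z$ be adapted, with optimal response $T$. Taking $y=\mathsf P\mathbf 1_T$ and using Jensen's inequality gives
$$\Gamma(\mathbf 1_Z)\le\mathbb E\hat f(\mathsf T\mathbf 1_{Z\cup T})+2\xi\le G(Z)+2\xi.$$

Now let $v^0=(\mathbf 1_X+\mathbf 1_{X'})/2$. Each coordinate depends on at most $2sK\le d$ bits, so $\mathsf Pv^0=\mathsf Tv^0$ is pointwise within $\xi$ of $v^0$. If $V\le 1$, clipping the minimizing $y$ and applying (4) gives
$$\Gamma(v^0)\ge\frac{G(X)+G(X')}2-5\xi.$$

By the minimax theorem, $\Gamma(v)$ is the maximum of
$$\widehat{\mathbb E}\Big[g_0+\sum_{i\in A}g_i\,\mathsf Pv_i\Big]-\sum_{j\in B}\sum_\chi\big|\widehat{\mathbb E}[g_j\chi]\big|$$
over choices of a feasible $(g_0,g)$ for each sample. Here $\chi$ ranges over the characters of degree at most $d$ in the bits before $j$. This is a linear program whose separation problem is submodular minimization, so it can be solved at $v=v^0$ in time $\mathrm{poly}(D)$ [12].

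With the optimal solution fixed, the expression becomes an affine function $c_0+\sum_i\mathbb E[\pi_iv_i]$, where
$$\pi_i=\sum_{\deg\chi\le d}(1-\nu)^{\deg\chi}\,\widehat{\mathbb E}[g_i\chi]\,\chi.$$
It is at most $\Gamma(v)$ everywhere, and equals it at $v^0$. Thus $c=c_0-2\xi$ satisfies the inequality of the lemma. The slacks at $X$ and $X'$ are non-negative, and if $V\le1$ they sum to at most $14\xi=\eta$. ∎

### C. Proof of Theorem I.3

Let $t$ be $0$ or the end of a round. For $x\subseteq A\cap\mathcal N_t$ and $z\in[0,1]^{B\cap\mathcal N_t}$, write $z^\theta=\{j:z_j>\theta\}$ and
$$\Psi_t(x,z)=\int_0^{1/4}U_t(x\cup z^\theta)\,d\theta+\int_{1/4}^{3/4}V_t(x\cup z^\theta)\,d\theta+\int_{3/4}^1L_t(x\cup z^\theta)\,d\theta.$$
Call an affine function $\ell$ *valid* for $(t,x)$ if its slopes lie in $[-M,M]$ and $\ell(\mathbf 1_y)\le V_t(x\cup y)$ for all $y\subseteq B\cap\mathcal N_t$. Let $\delta=1/(4k)$.

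**Lemma C.1.** *If $j\le k$ rounds remain after time $t$, then a valid $\ell$ with $\ell(z)\ge\Psi_t(x,z)-j\delta$ can be found in deterministic polynomial time.*

At $t=0$ the lemma gives a number $\ell\in[V/2-1/4,\,V]$. Since $V$ is an integer, $\lceil2\ell\rceil/2\in[V/2,V]$, which proves the theorem.

*Proof of Lemma C.1:* We use induction on $j$. For $j=0$, $\Psi_n(x,\cdot)$ is the Lovász extension of $y\mapsto f(x\cup y)$, and the greedy algorithm gives a supporting affine function at $z$. Otherwise, let $D$ be the next round, ending at time $t'$.

*Case 1 (Min owns $D$).* Moves of Min decrease none of $L$, $U$ and $V$. So $\Psi_{t'}(x,(z,z'))\ge\Psi_t(x,z)$ for all $z'\in[0,1]^D$.

Run the ellipsoid method on this cube. At each query point $z'_h$, obtain $\ell_h$ recursively, and keep only the points with $\ell_h(z,z')<\ell_h(z,z'_h)$. After polynomially many queries, the kept points have volume below $(\delta/(nM))^{|D|}$. Every $z'$ is then within sup-distance $\delta/(nM)$ of a discarded point, and so
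$$\max_h\ell_h(z,z')\ge\Psi_t(x,z)-j\delta.$$
Linear programming duality gives a convex combination $\bar\ell$ of the $\ell_h$ that satisfies this bound for all $z'$. The function $\ell(\cdot)=\min_{z'}\bar\ell(\cdot,z')$ is affine and valid, as required.

*Case 2 (Max owns $D$).* For every $R\subseteq D$, a function valid for $(t',x\cup R)$ is valid for $(t,x)$. It therefore suffices to list polynomially many sets $R$, one of which has $\Psi_{t'}(x\cup R,z)\ge\Psi_t(x,z)$. We then recurse on all of them and keep the function that is largest at $z$.

Define
$$\mathcal L(R)=4\int_{3/4}^1L_{t'}(x\cup R\cup z^\theta)\,d\theta,\qquad\mathcal U(R)=4\int_0^{1/4}U_{t'}(x\cup R\cup z^\theta)\,d\theta.$$
Following [2], we maintain a distribution over pairs $X\subseteq Y\subseteq D$, starting from $(\emptyset,D)$, and process the elements $u\in D$ in turn. For each pair let $a=\mathcal L(X+u)-\mathcal L(X)$ and $b=\mathcal U(Y\setminus\{u\})-\mathcal U(Y)$. Lemma II.1 gives $a+b\ge0$.

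We choose for each pair a probability $p$ of adding $u$ to $X$, rather than removing it from $Y$, subject to
$$\mathbb E[pa+(1-p)b]\ge2\,\mathbb E[(1-p)a],\qquad\mathbb E[pa+(1-p)b]\ge2\,\mathbb E[pb].$$
This system is feasible by Lemma II.2. A vertex solution has at most two fractional coordinates, so the final support has at most $2n+1$ pairs, each with $X=Y$. These sets form our list.

For the analysis, let $O_\theta\subseteq D$ be Max's optimal play in this round from position $x\cup z^\theta$. Consider
$$\mathbb E\Big[\int_{1/4}^{3/4}V_{t'}\big(x\cup z^\theta\cup((O_\theta\cup X)\cap Y)\big)\,d\theta+\frac{\mathcal L(X)+\mathcal U(Y)}4\Big].$$
This quantity starts at $\Psi_t(x,z)$ and ends at $\mathbb E\,\Psi_{t'}(x\cup X,z)$. In the step for $u$, its second term grows by $\frac14\mathbb E[pa+(1-p)b]$.

For $\theta\in[1/4,3/4]$, the set $z^\theta$ contains the level sets used in $\mathcal L$ and is contained in those used in $\mathcal U$. By Lemma II.1, the integrand drops in expectation by at most $\mathbb E[(1-p)a]$ if $u\in O_\theta$, and by at most $\mathbb E[pb]$ otherwise. The interval has length $1/2$, so the two constraints imply that the quantity does not decrease. Some set in the list is therefore as required.

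Each level of the recursion makes polynomially many calls on numbers of polynomial length, and there are at most $k$ levels. ∎
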